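# Exact Limits of Subsampling for Generalized Linear Models with Nonnatural Links of Finite Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract:** We find the worst-case error with which a contrast of $p$ regression coefficients can be recovered from $n$ out of $N$ responses when the link has smoothness $s$. We assume leverages $O(p/N)$, curvature bounded above and below, $p\le n^{1-\kappa}$ and $n^3\le N\le n^{O(1)}$. In the conditional problem, the target is the full-data estimator, and the responses are fixed, have bounded scores and need not follow the model. For $s>2$, the minimax error is of order $n^{-1/2}+\{p/(n\log n)\}^{(s-1)/2}$, and no adaptive or randomized sampling rule improves it. In the unconditional problem, the target is the true parameter and the errors are sub-exponential. For $s>1$ and fixed sampling probabilities, the exponent becomes $s/2$. This second barrier can be removed. If every covariate vector occurs at least $n$ times and the Fisher weight is a known, uniformly continuous function, a cluster subsample gives root-$n$ normality with inverse Fisher variance whenever $p\log(2p)=o(n)$.

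**Keywords:** generalized linear models; nonnatural links; measurement constraints; adaptive subsampling; minimax lower bounds

## 1. Introduction

When covariates are plentiful and responses are costly, a generalized linear model (GLM) is often fitted to a small subsample. The result can be judged in two ways. A conditional analysis fixes the data and compares it with the full-data estimator $\hat\beta_N$. An unconditional analysis compares it with the true parameter $\beta_0$.

Refs. [1,2] develop the conditional theory and Ref. [3] the unconditional theory. Teng, Tian, Zhang and Fu [4] state both kinds of asymptotic normality for unbounded designs and nonnatural links with three derivatives. Their dimension $p$ is fixed, and they list high dimensions as future work. We ask how far these results can be extended if both the estimator and the sampling rule may be changed.

The closest earlier results concern a sample that the statistician does not choose. Ref. [5] shows that maximum likelihood can lose root-$n$ accuracy once $p$ exceeds $\sqrt n$. Ref. [6] reaches about $n^{2/3}$ with the jackknife, using three derivatives of the score, hence four of a nonnatural link. Refs. [7,8] obtain the minimax rate $n^{-1/2}+(p/n)^{r/2}$ for general functionals of smoothness $r$; see also [9]. Their upper bounds require dimension-free derivative bounds, which a leverage condition does not supply. Their lower bounds use functionals that need not come from a GLM, and they do not allow the sample to be selected. The last restriction matters, as our third result shows.

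Let $\tau_n=\sqrt{p/(n\log n)}$. Under the leverage, curvature and size conditions of Section 3, we make three contributions.

1. For worst-case responses and $s>2$, the conditional minimax error over all adaptive sampling rules is of order $n^{-1/2}+\tau_n^{s-1}$.
2. For fixed sampling probabilities and $s>1$, the unconditional minimax error is of order $n^{-1/2}+\tau_n^{s}$.
3. On replicated designs with a known, uniformly continuous Fisher weight, dependent sampling removes the term $\tau_n^s$. This covers the designs and links used in both lower bounds.

Several tools are borrowed. Two-prior arguments and logarithmic gains for additive functionals appear in [10,11]. Lemma A1 is a random-rotation argument in the style of Kashin [12]. Bias removal by complex arguments goes back to [13], and complex coefficients with vanishing power sums are used in splitting methods [14]. The estimator in Section 3.3 combines Berkson's grouped regression [15] with the randomized multilevel debiasing of [16,17]. Related gains from unequal replication are known for infinite-armed bandits [18].

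Section 2 defines the sampling rules and the model. Section 3 states the results, and Section 4 discusses what remains open. Appendix A contains the proofs.

## 2. Preliminaries

This section describes what may be observed and what is to be estimated.

### 2.1. Subsampling Rules

The covariates $X_1,\dots,X_N\in\mathbb R^p$ are deterministic and known. A response $Y_i$ is seen only if unit $i$ is selected. A *sampling rule* selects at most $n$ units one after another, using the covariates, the responses already seen and a random seed. An *estimator* is any function of the same information.

A rule is *$L$-dominated* if, for some nonrandom probability vector $\pi$, each draw selects unit $i$ with probability at most $L\pi_i$, given the earlier indices and responses. This includes independent draws with any probabilities computed from the covariates. It also includes pilot-based rules with probabilities at most $L/N$, the upper bound imposed in conditions (A.6) and (C.5) of [4].

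### 2.2. Generalized Linear Models

Let $b$ be the cumulant function, $\psi$ the link and $\mu=\dot b\circ\psi$ the mean function, all known. As in [4], $\hat\beta_N$ solves
$$
\sum_{i=1}^N X_i\,g_i(X_i^T\beta)=0,\qquad g_i(z)=\{\mu(z)-Y_i\}\dot\psi(z). \tag{1}
$$
We write $\mathcal F_N$ for the full data. In the Gaussian family, $b(\alpha)=\alpha^2/2$ and $\mu=\psi$.

For $r>1$, put $k=\lceil r\rceil-1$. Let $\mathcal H(r,L)$ consist of the functions $g:\mathbb R\to\mathbb R$ with
$$
\dot g\ge 1/L,\qquad |g^{(j)}|\le L\quad(1\le j\le k),\qquad |g^{(k)}(z)-g^{(k)}(z')|\le L|z-z'|^{r-k}.
$$
The design condition throughout is

**(A.1)** $N^{-1}\sum_iX_iX_i^T=I_p$ and $\max_i\|X_i\|^2\le Lp$.

The first part is a choice of coordinates, and the second bounds the leverages by $Lp/N$. Individual covariates may be of order $\sqrt p$, and $\beta$ ranges over all of $\mathbb R^p$.

The numbers $s$, $L\ge1$ and $\kappa\in(0,1)$ are fixed, and the positive constants $c,C$ depend only on them. Everything else, including the link, may vary with $n$. Inequalities are asserted for all sufficiently large $n$.

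## 3. Main Results

### 3.1. Conditional Limits for Arbitrary Sampling Rules

Here the responses are fixed numbers, not assumed to follow the model. We require

**(A.2)** $g_i\in\mathcal H(s-1,L)$ for every $i$.

**(A.3)** $|g_i(X_i^T\hat\beta_N)|\le L$ for every $i$.

Conditions (A.1) and (A.2) make the full-data loss strongly convex, so $\hat\beta_N$ exists and is unique. The index is $s-1$ because (1) contains $\dot\psi$.

**Theorem 1.** *Let $s>2$, $p\le n^{1-\kappa}$ and $N\ge n^3$.*

*(i) Suppose that $L\ge L_0(s,\kappa)$ and that $2p$ divides $N$. There are a design satisfying (A.1), a link $\psi\in\mathcal H(s,L)$ for the Gaussian family and a unit vector $a$ with the following property. For every sampling rule and estimator $T$, some responses satisfying (A.2) and (A.3) give*
$$
P\big\{|T-a^T\hat\beta_N|\ge c(n^{-1/2}+\tau_n^{s-1})\mid\mathcal F_N\big\}\ge1/3 .
$$
*Every covariate vector in this design occurs at least $N/(2p)$ times.*

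*(ii) Suppose that $N\le n^L$. There is an estimator $\tilde\beta$, based on $n$ uniform draws, such that under (A.1)–(A.3), for every unit vector $a$,*
$$
P\big\{|a^T(\tilde\beta-\hat\beta_N)|> C(n^{-1/2}+\tau_n^{s-1})\mid\mathcal F_N\big\}\le1/4 .
$$

For three derivatives, root-$n$ approximation of $\hat\beta_N$ over this class is therefore possible exactly when $p=O(\sqrt n\log n)$. Up to a logarithm, the familiar $\sqrt n$ barrier applies to every procedure.

The hard design consists of two orthogonal bases. The nonlinearity acts coordinatewise in the first, while the unknown responses belong to the second. Concentrating the budget on a few vectors of the second basis cannot resolve the fine structure in the first.

### 3.2. Unconditional Limits for Fixed Sampling Probabilities

We now assume that the mean model holds.

**(B.1)** The $Y_i$ are independent, $EY_i=\mu(X_i^T\beta_0)$, and $\mu\in\mathcal H(s,L)$.

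**(B.2)** $E\exp(|Y_i-EY_i|/L)\le2$ for every $i$.

**Theorem 2.** *Let $s>1$, $p\le n^{1-\kappa}$ and $N\ge n^3$.*

*(i) Suppose that $L\ge L_0(s,\kappa)$ and that $p$ divides $N$. There are a Gaussian model satisfying (A.1), (B.1) and (B.2), and a unit vector $a$, with the following property. For every $L$-dominated rule and estimator $T$, some $\beta_0$ gives*
$$
P\big\{|T-a^T\beta_0|\ge c(n^{-1/2}+\tau_n^{s})\big\}\ge1/3 .
$$
*Every covariate vector in this design occurs $N/p$ times.*

*(ii) Suppose that $N\le n^L$. There is an estimator $\tilde\beta$, based on $n$ uniform draws, such that under (A.1), (B.1) and (B.2), for every $\beta_0$ and unit vector $a$,*
$$
P\big\{|a^T(\tilde\beta-\beta_0)|>C(n^{-1/2}+\tau_n^{s})\big\}\le1/4 .
$$

For $s=3$, the threshold is $p\asymp n^{2/3}\log n$. Optimizing the vector $\pi$ does not move it.

### 3.3. Unconditional Asymptotic Normality under Cluster Subsampling

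The restriction to dominated rules in Theorem 2(i) is essential. Consider the following conditions.

**(C.1)** Every covariate vector in the design occurs at least $n$ times. Units with equal covariates have identically distributed responses.

**(C.2)** $\operatorname{Var}(Y_i)=(\dot\mu^2/\varphi)(X_i^T\beta_0)$, where $\varphi:\mathbb R\to[1/L,L]$ is known and has a modulus of continuity not depending on $n$.

In a GLM, $\varphi=\dot\psi^2\,\ddot b(\psi)$ is the Fisher weight. Put $f=\mu^{-1}$, $\gamma=\min(1,s-1)$ and
$$
m=\Big\lceil\sqrt{n/\{p\log(2p)\}}\Big\rceil,\qquad k=\Big\lfloor\frac{n}{m+m^{1-\gamma/4}}\Big\rfloor,\qquad q_l=m^{-\gamma/2}2^{-l(1+\gamma/2)} .
$$
Form clusters $j=1,\dots,k$ independently, as follows.

1. Draw a uniform unit and let $x_j$ be its covariate. Independently draw an integer $\Lambda\ge0$ with $P(\Lambda\ge l)=q_l$ for $l\ge1$.
2. Measure $\lceil\sqrt m\rceil$ unused units with covariate $x_j$. Let $v_j$ be the value of $\varphi\circ f$ at their mean response.
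3. Measure $m2^\Lambda$ further unused units with this covariate. Let $Z_l$ be the mean of the first $m2^l$ responses, and $Z_l'$ the mean of the second half of those responses. Set
$$
\hat\eta_j=f(Z_0)+\sum_{l=1}^{\Lambda}\frac{D_l}{q_l},\qquad D_l=f(Z_l)-\frac{f(Z_{l-1})+f(Z_l')}{2}. \tag{2}
$$

Define $\check\beta=(\sum_jv_jx_jx_j^T)^{-1}\sum_jv_jx_j\hat\eta_j$. If the matrix is singular, or more than $n$ measurements would be needed, stop and set $\check\beta=0$.

**Theorem 3.** *Let $s>1$ and $p\log(2p)=o(n)$. Assume (A.1), (B.1), (B.2), (C.1) and (C.2), and put $\mathcal I=N^{-1}\sum_i\varphi(X_i^T\beta_0)X_iX_i^T$. For all sequences of parameters $\beta_0$ and unit vectors $a$,*
$$
\frac{\sqrt n\,a^T(\check\beta-\beta_0)}{(a^T\mathcal I^{-1}a)^{1/2}}\xrightarrow{d}N(0,1).
$$

This rule selects its units without looking at any response. It nevertheless beats every fixed choice of probabilities by a polynomial factor. For example, with $s=3$ and $p\asymp n^{0.9}$, Theorems 1 and 2 give errors of order $n^{-0.1}/\log n$ and $n^{-0.15}/(\log n)^{3/2}$. On the same designs and links, Theorem 3 estimates $a^T\beta_0$ at rate $n^{-1/2}$.

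## 4. Conclusions and Future Work

Conditional and unconditional subsampling have the same rate in fixed dimension, but separate as the dimension grows. Under our conditions and three derivatives, root-$n$ accuracy ends at $p\asymp\sqrt n\log n$ in the conditional problem, whatever the sampling rule. In the unconditional problem, it ends at $p\asymp n^{2/3}\log n$ for dominated rules. On replicated designs, cluster subsampling extends it to $p\log(2p)=o(n)$.

The lower bounds are worst-case statements over a class of links, and a particular analytic link may permit more. Theorem 1(i) also uses misspecified responses. We do not know whether the replication in (C.1) can be dropped when $N$ is polynomial in $n$.

## Appendix A. Technical Details

Write $\ell=\log n$ and $\sigma^2=p/n$. Limits are taken along arbitrary admissible sequences, so the conclusions are uniform. "With high probability" means with probability tending to one.

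We use the matrix Bernstein inequality [19]. If $M_i$ are independent, centered, symmetric $p\times p$ matrices with $\|M_i\|\le R$ and $\|\sum EM_i^2\|\le v$, then
$$
P\Big(\Big\|\sum M_i\Big\|\ge u\Big)\le2p\exp\Big(-\frac{u^2}{2v+2Ru/3}\Big). \tag{A1}
$$
Freedman's inequality [20] gives the same bound, with $p=1$, for the maximal absolute value of a real martingale started at zero, with increments bounded by $R$ and summed conditional variances at most $v$.

We also use the following *two-prior argument*. Suppose that two priors give laws of the observations within total variation $1/5$. Let $y_+$ and $y_-$ be at distance $D$. Suppose that, with probability at least $0.9$ under the respective prior, the instance is admissible and its target is within $D/4$ of $y_\pm$. Then every estimator $T$ errs by at least $D/4$, with probability at least $1/3$, on some admissible instance. Otherwise the disjoint events $|T-y_\pm|<D/2$ would have probabilities above $0.6$ under their respective priors.

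**Lemma A1.** *There is an absolute constant $c_1\in(0,1)$ such that, for every $p\ge6$, some orthogonal matrix $U$ satisfies $U\mathbf 1=-\mathbf 1$ and*
$$
\|(Uv)_S\|^2\ge c_1\|v\|^2\quad\text{for all }v\in\{-1,0,1\}^p\text{ and all }S\subset\{1,\dots,p\}\text{ with }|S|\ge p/2 .
$$

**Proof.** Let $U\mathbf 1=-\mathbf 1$, and let $U$ be Haar distributed on $\mathbf 1^\perp$. It suffices to take $|S|=k=\lceil p/2\rceil$. Write $v=v_1+v_2$, with $v_1$ parallel and $v_2$ orthogonal to $\mathbf 1$.

If $\|v_2\|\le\|v\|/4$, then $\|(Uv)_S\|\ge\|v_1\|/\sqrt2-\|v_2\|\ge\|v\|/4$.

Otherwise, project $Uv$ onto the vectors supported on $S$ and orthogonal to $\mathbf 1$. The squared norm of this projection, divided by $\|v_2\|^2$, has the law of $Q_1/(Q_1+Q_2)$, where $Q_1\sim\chi^2_{k-1}$ and $Q_2\sim\chi^2_{p-k}$ are independent. For $\epsilon\le1/4$,
$$
P\{Q_1\le\epsilon(Q_1+Q_2)\}\le E\,e^{Q_2/4-Q_1/(8\epsilon)}\le2^{p/4}(4\epsilon)^{p/6}.
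$$
There are at most $6^p$ pairs $(v,S)$. For a small absolute $\epsilon$, a union bound proves the claim with $c_1=\epsilon/16$. □

**Lemma A2.** *Let $p\le n$, fix $c_0\in(0,1]$, and put $\omega=2\sigma^{-1}\sqrt{\ell/c_0}$. A procedure observes at most $n$ variables $d_i^Tt+\varepsilon_i$, where the $\varepsilon_i$ are independent standard normal and $d_i$ depends on the past and a seed. Put $\Sigma=(\sigma^{-2}I_p+\sum_id_id_i^T)^{-1}$.*

*Let $J\subset\{1,\dots,p\}$, and let $\operatorname{trig}$ be $\sin$ or $\cos$. Define priors on $t$ by*
$$
\Pi_0=N(0,\sigma^2I_p),\qquad d\Pi_\pm\propto\prod_{j\in J}\{1\pm\operatorname{trig}(\omega t_j)\}\,d\Pi_0 .
$$
*Suppose that, with high probability under $\Pi_0$,*
$$
v^T\Sigma v\ge c_0\sigma^2\|v\|^2\quad\text{for all }v\in\{-1,0,1\}^p\text{ supported on }J. \tag{A2}
$$
*Then the joint laws of the seed and observations under $\Pi_+$ and $\Pi_-$ are at total variation $o(1)$. Under $\Pi_\pm$, the $t_j$ are independent with sub-Gaussian norm at most $C\sigma$. If $p\to\infty$, then*
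$$
E\Big(\frac1p\sum_jt_j\Big)^2\le\frac Cn,\qquad\frac1p\sum_j\operatorname{trig}(\omega t_j)=\pm\frac{|J|}{2p}+o_P(1). \tag{A3}
$$

**Proof.** The choice of $d_i$ contributes no factor depending on $t$ to the likelihood. The posterior under $\Pi_0$ is therefore Gaussian with covariance $\Sigma$, even for an adaptive procedure.

Expand the product in the functions $e^{\mathrm i\omega v^Tt}$, with $v$ as in (A2). The constant term is one, and the coefficients have modulus $2^{-\|v\|^2}$. On (A2), the posterior mean of the product differs from one by at most
$$
\sum_{v\ne0}2^{-\|v\|^2}e^{-\omega^2v^T\Sigma v/2}\le(1+n^{-2})^p-1\le2/n .
$$
The same bound holds for its prior mean, which is the normalizing constant. Hence both likelihood ratios with respect to the law under $\Pi_0$ are $1+O(1/n)$ on (A2). This proves the total variation claim.

Each coordinate has density at most three times the $N(0,\sigma^2)$ density, which gives the sub-Gaussian bound. The Gaussian characteristic function and its derivative give $Et_j=O(1/n)$ and $E\operatorname{trig}(\omega t_j)=\pm\frac12 1\{j\in J\}+O(1/n)$. Independence now yields (A3). □

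The next two statements serve to show that the lower bounds are attained.

**Lemma A3.** *For every $K\ge2$, there are finitely many complex numbers $w_1,\dots,w_m$ with $\operatorname{Re}w_j>0$, $\sum_jw_j=1$ and $\sum_jw_j^k=0$ for $2\le k\le K$.*

**Proof.** Consider the points $(w^2,\dots,w^K)$ with $w\in\mathbb Q+\mathrm i\mathbb Q$ and $\operatorname{Re}w>0$. If their convex hull omitted zero, separation would give a nonzero polynomial $\sum_{k=2}^K\alpha_kw^k$ with nonnegative real part on the right half-plane. Its lowest term has degree at least two, so its real part is negative near zero along some ray in that half-plane. This is a contradiction.

Thus zero is a finite convex combination of these points. The coefficients can be taken rational, because the linear system is rational. Repeat the $w$'s in these proportions, adjoin their conjugates, and divide by the resulting positive sum. □

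**Proposition A1.** *Fix $r>1$ and let $p\le n^{1-\kappa}$. We observe $n$ independent copies of a pair $(x,g)$ with $g\in\mathcal H(r,L)$. Suppose that $x$ lies in a known set $\mathcal X$ of at most $n^L$ vectors of squared norm at most $Lp$, and that $Exx^T=I_p$. Suppose also that $\eta=x^T\beta^*$ satisfies*
$$
E\,xg(\eta)=0,\qquad E\big[e^{|g(\eta)|/(2L)}\mid x\big]\le2 .
$$
*Then there is an estimator $\tilde\beta$ such that $P\{|a^T(\tilde\beta-\beta^*)|>C(n^{-1/2}+\tau_n^r)\}\le1/5$ for every unit vector $a$.*

**Proof.** *Step 1: smoothing.* Put $\gamma=\min(1,r-1)$, $\rho=A\sigma\sqrt\ell$ and $\omega=\kappa\gamma\ell/(12\rho)$. The constant $A\ge1$ is chosen in Step 5. Until then, constants do not depend on $A$ once $n$ is large. For fixed $A$, we have $\omega^{-1}\asymp\tau_n$.

Let $\chi$ be real and even, with a smooth Fourier transform supported in $[-1,1]$ and equal to one near zero. Then $\chi$ is entire, and $|\chi(z)|\le C_j(1+|z|)^{-j}e^{|\operatorname{Im}z|}$ for every $j$. Its integral along every horizontal line is one, and its moments of positive order vanish. The function $g_\omega(z)=\int g(u)\,\omega\chi(\omega(z-u))\,du$ is entire, and Taylor's formula gives $|g_\omega-g|\le C\omega^{-r}$ on $\mathbb R$.

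For real $y$ and complex $|z|\le3\rho$,
$$
|\dot g_\omega(y+z)-\dot g(y)|\le L\int|u|^\gamma\omega|\chi(\omega(z-u))|\,du\le Ce^{3\omega\rho}\rho^\gamma=o(1). \tag{A4}
$$
Cauchy's estimate then gives $|\ddot g_\omega(y+z)|\le C/\rho$ for $|z|\le2\rho$.

*Step 2: the estimator.* Take the weights of Lemma A3 with $K=\lceil8/\kappa\rceil$. Arrange the sample in $B=\lfloor n/m\rfloor$ blocks of size $m$, and define
$$
\hat F(\beta)=\frac1B\sum_{h=1}^B\sum_{j=1}^mw_jx_{hj}\,g_{hj,\omega}(x_{hj}^T\beta),\qquad \mathcal T=\Big\{\beta\in\mathbb C^p:\max_{x\in\mathcal X}|\operatorname{Im}x^T\beta|\le\rho\Big\}.
$$
For $0\le h\le B$, let $\mathcal E_h$ be the event $\|B^{-1}\sum_{i\le h}\sum_j(x_{ij}x_{ij}^T-I_p)\|\le1/2$. By (A1), all these events hold simultaneously with high probability.

On $\mathcal E_B$, (A4) and $\operatorname{Re}w_j>0$ show that $\hat F$ is Lipschitz and strongly monotone on $\mathcal T$:
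$$
\operatorname{Re}\langle\hat F(\beta)-\hat F(\beta'),\beta-\beta'\rangle\ge c\|\beta-\beta'\|^2 .
$$
For small $\lambda>0$, the map $\beta\mapsto\operatorname{Proj}_{\mathcal T}(\beta-\lambda\hat F(\beta))$ is therefore a contraction. Its fixed point $\beta^\sharp$ satisfies $\operatorname{Re}\langle\hat F(\beta^\sharp),\beta-\beta^\sharp\rangle\ge0$ on $\mathcal T$, and hence
$$
\|\beta-\beta^\sharp\|\le C\|\hat F(\beta)\|\qquad(\beta\in\mathcal T). \tag{A5}
$$
Set $\tilde\beta=\operatorname{Re}\beta^\sharp$ on $\mathcal E_B$, and $\tilde\beta=0$ otherwise.

For the analysis, put $\xi_0=g(\eta)1\{|g(\eta)|\le\ell^2\}$ and $\xi=\xi_0-x^TE(x\xi_0)$. The subtracted term is smaller than every power of $1/n$. Thus $Ex\xi=0$, $|\xi|\le2\ell^2$ and $E(\xi^2\mid x)\le C$. Define
$$
G(\theta)=x\{\xi+g_\omega(\eta+x^T\theta)-g_\omega(\eta)\},\qquad\bar G=EG,
$$
$$
R_h=\sum_jw_j(G_{hj}-\bar G),\qquad F_h=\bar G+\frac1B\sum_{i\le h}R_i .
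$$
Then $F_0(0)=0$. With high probability, $|g_\omega(\eta)-\xi|\le C\omega^{-r}$ for every observation. Together with $\mathcal E_B$, this gives
$$
\sup_\theta\|\hat F(\beta^*+\theta)-F_B(\theta)\|\le C\omega^{-r}. \tag{A6}
$$

*Step 3: following the root.* Write $|\theta|_{\mathcal X}=\max_{x\in\mathcal X}|x^T\theta|$ and $\Omega=\{\theta\in\mathbb C^p:|\theta|_{\mathcal X}<2\rho\}$. Starting at $\theta_0=0$, we construct roots $\theta_h$ of $F_h$. Freeze the process at the first $h$ for which $|\theta_h|_{\mathcal X}>\rho$ or $\mathcal E_h$ fails.

Condition on the first $h-1$ blocks, and suppose that the process is not frozen. We can write $F_{h-1}=\int wG\,d\nu$. Here $\nu$ is $1-(h-1)/B$ times the population law, with $w=1$, plus a mass $1/B$ at each earlier observation, with its weight $w_j$. On $\mathcal E_{h-1}$, the eigenvalues of $\int xx^Td\nu$ lie in $[1/2,m+1]$. By (A4), $F_{h-1}$ is strongly monotone on $\Omega$, with constant $c$.

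On $\Omega$, the map $R_h$ has norm at most $C\sqrt p\,\ell^2$ and Lipschitz constant at most $Cp$. For complex $|z|\le z_0:=n^{\kappa/4-1}$, the map $F_{h-1}+zR_h$ is thus still strongly monotone. Its norm at $\theta_{h-1}$ is $o(\rho/\sqrt p)$. It therefore points outward on the sphere of radius $\rho/(2\sqrt{Lp})$ about $\theta_{h-1}$, which lies in $\Omega$. By Brouwer's theorem it has a root $\theta(z)$. This root is unique in $\Omega$, is holomorphic in $z$ by the implicit function theorem, and satisfies
$$
\|\theta(z)-\theta_{h-1}\|\le C|z|\sqrt p\,\ell^2\le1. \tag{A7}
$$
Put $\theta_h=\theta(1/B)$ and $\Delta=\theta_h-\theta_{h-1}$.

Compare powers of $z$ in the equation for $\theta(z)$. By induction, its $k$th Taylor coefficient is a homogeneous polynomial of degree $k$ in the value and derivatives of $R_h$ at $\theta_{h-1}$. These variables are centered. Their joint cumulants of order $k\ge2$ contain the factor $\sum_jw_j^k$, so all their joint moments of orders $1,\dots,K$ vanish. Cauchy's estimate and (A7) give, for the conditional mean,
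$$
\|E\Delta\|\le\sum_{k>K}(Bz_0)^{-k}\le n^{-2}. \tag{A8}
$$

*Step 4: conditional variance.* Let $V=\sup E|v^T\Delta|^2$, over unit vectors $v\in\mathbb C^p$. Let $H$ be the Jacobian of $F_{h-1}$ at $\theta_{h-1}$, so that $\|H^{-1}\|\le C$. Taylor's formula gives $H\Delta+Q=-R_h(\theta_h)/B$, where, for a unit vector $u$,
$$
|u^TQ|\le\frac C\rho\int|u^Tx|\,|x^T\Delta|^2d\nu .
$$
By Cauchy–Schwarz, (A7) and $E|x^T\Delta|^2\le LpV$ for each fixed $x\in\mathcal X$,
$$
E|u^TQ|^2\le\frac{C}{\rho^2}\,E\Big[\|\Delta\|^2\int|u^Tx|^2|x^T\Delta|^2d\nu\Big]\le\frac{Cp^2\ell^4}{\rho^2n^2}\,V=o(1)V .
$$
On $\Omega$ we have $|u^TG|\le|u^Tx|(|\xi|+1)$, so $E|u^TR_h(\theta_h)|^2\le C$. Hence $V\le Cn^{-2}+o(1)V$, and $V\le Cn^{-2}$.

*Step 5: conclusion.* By (A8), the frozen process is a martingale plus a drift of norm at most $1/n$. For $x\in\mathcal X$, the martingale part of $x^T\theta_h$ has increments at most $C\sigma^2\ell^2$ and summed conditional variances at most $C\sigma^2$. Apply Freedman's inequality to its real and imaginary parts, and take a union bound over $\mathcal X$:
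$$
P\Big(\max_h|\theta_h|_{\mathcal X}>\rho\Big)\le4n^{L-cA^2}.
$$
Choose $A$ so that this tends to zero. With high probability the process is never frozen, so $F_B(\theta_B)=0$ and $\beta^*+\theta_B\in\mathcal T$. By (A5) and (A6), $\|\beta^\sharp-\beta^*-\theta_B\|\le C\omega^{-r}$. Finally, $E|a^T\theta_B|^2\le C/n$, and Chebyshev's inequality proves the proposition. □

**Proof of Theorem 1.** Part (ii) is Proposition A1 with $r=s-1$, $\beta^*=\hat\beta_N$ and $(x,g)=(X_i,g_i)$ for a uniform index $i$.

For part (i), put $a=p^{-1/2}\mathbf 1$ and $\theta=\sqrt p\,\beta$, so that $a^T\beta=p^{-1}\sum_j\theta_j$. Take $\omega$ from Lemma A2 with $c_0=c_1/9$. Put $\delta=\omega^{1-s}\asymp\tau_n^{s-1}$, and let $M$ be a large constant.

*The case $\delta\le Mn^{-1/2}$.* Use the identity link and $N/p$ copies of each $\sqrt p\,e_j$. Let the responses be independent signs with common mean $\pm1/(10\sqrt n)$. Conditions (A.1)–(A.3) hold. The target is the mean of all responses, which is $\pm1/(10\sqrt n)+O_P(N^{-1/2})$. By Pinsker's inequality, the laws of $n$ responses are within total variation $1/5$. The two-prior argument gives the bound.

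In the rest of the proof, $\delta>Mn^{-1/2}$. Since $s-1>1$, this forces $p\to\infty$.

*The design and link.* Let $u_1^T,\dots,u_p^T$ be the rows of the matrix $U$ in Lemma A1. Take $N/(2p)$ copies of each $\sqrt p\,e_j$ and of each $\sqrt p\,u_k$. Then (A.1) holds. Fix a smooth function $\zeta$ supported in $[-2,2]$ and equal to one on $[-1,1]$, and set
$$
\psi(3+z)=3+z+\omega^{-s}\zeta(z)\cos(\omega z). \tag{A9}
$$
The $j$th derivative of the perturbation is $O(\omega^{j-s})$. Interpolating between consecutive derivatives shows that $\psi\in\mathcal H(s,L_0)$. For bounded $Y_i$, the $j$th derivative of $g_i(z)-(z-Y_i)$ is $O(\omega^{j+1-s})$. Since $s>2$, it follows that $\dot g_i=1+o(1)$ uniformly, and (A.2) holds.

*The responses.* Let $K'=\lceil4/\kappa\rceil$. There is a bounded real function $h$, depending only on $K'$, with
$$
Eh(z+\varepsilon)=z+O(|z|^{K'})\quad\text{as }z\to0,\qquad\varepsilon\sim N(0,1).
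$$
To obtain it, evaluate the Taylor polynomial of $\arcsin$ of order $K'$ at $\sin z$, and multiply the coefficient of $e^{\mathrm ijz}$ by $e^{j^2/2}$.

Draw $t$ from $\Pi_\pm$, with $J=\{1,\dots,p\}$ and $\operatorname{trig}=\sin$. With independent standard normal $\varepsilon_i$, set
$$
Y_i=4\ \text{ if }X_i=\sqrt p\,e_j,\qquad Y_i=-2+h(2u_k^Tt+\varepsilon_i)\ \text{ if }X_i=\sqrt p\,u_k .
$$

*No rule distinguishes the priors.* When a unit of the second type is selected, reveal $2u_k^Tt+\varepsilon_i$. This only adds information. If $n_k$ distinct units with covariate $\sqrt p\,u_k$ are selected, then
$$
\Sigma=U^T\operatorname{diag}\{(n/p+4n_k)^{-1}\}\,U .
$$
Whatever the rule does, at least $p/2$ indices satisfy $n_k\le2n/p$. Their diagonal entries are at least $\sigma^2/9$. By Lemma A1, (A2) holds surely. Lemma A2 shows that the two laws of the observations are at total variation $o(1)$.

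*The targets differ.* Let $g_*$ be the function in (1) for $Y_i=4$, and put $\xi(z)=g_*(3+z)-z+1$. Then $|\xi|\le C\delta$ and $\dot\xi=o(1)$ uniformly. For $|z|\le1$,
$$
\xi(z)=\delta\sin(\omega z)+O(\omega^{-s}+\delta|z|).
$$
Let $f$ be the inverse of $z\mapsto z+\xi(z)/2$. Then $|f(z)-z|\le C\delta$. Since $\delta\omega\to0$, uniformly for $|z|\le\sigma\ell$,
$$
f(z)=z-\tfrac12\delta\sin(\omega z)+o(\delta). \tag{A10}
$$
Apply scalar functions coordinatewise, and define $\theta^\circ=3\mathbf 1+f(t)$.

Both $t$ and $f(t)$ have independent, identically distributed coordinates with sub-Gaussian norm $O(\sigma)$. Because $U\mathbf 1=-\mathbf 1$, the coordinates of $Ut$ and $Uf(t)$ also have sub-Gaussian norm $O(\sigma)$. With high probability, all coordinates of these four vectors are at most $\sigma\ell$ in absolute value. In particular, the coordinates of $U\theta^\circ=-3\mathbf 1+Uf(t)$ lie where $\psi$ is the identity.

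Let $\bar Y_k$ be the mean response at $\sqrt p\,u_k$, and write $\bar Y=-2\mathbf 1+2Ut+d$. Then
$$
\|d\|=O_P\big(\sqrt p\,(\sigma\ell)^{K'}+p/\sqrt N\big)=o_P(n^{-1/2}).
$$
Equation (1) is equivalent to
$$
\Psi(\theta):=g_*(\theta)+U^T\big[\{\psi(U\theta)-\bar Y\}\dot\psi(U\theta)\big]=0,
$$
and $\Psi$ is strongly monotone with constant at least one. Using $U^T\mathbf 1=-\mathbf 1$, we obtain with high probability
$$
\Psi(\theta^\circ)=2f(t)+\xi(f(t))-2t-U^Td=-U^Td .
$$
Therefore $\|\sqrt p\,\hat\beta_N-\theta^\circ\|\le\|d\|$. All fitted linear predictors are thus bounded with high probability, which gives (A.3). By (A3) and (A10),
$$
a^T\hat\beta_N=3\mp\frac\delta4+\frac1p\sum_jt_j+o_P(\delta).
$$
For large $M$, the average of the $t_j$ is at most $\delta/16$ in absolute value with probability at least $0.95$. The two-prior argument with $D=\delta/2$ finishes the proof. □

**Proof of Theorem 2.** For part (ii), the $n$ uniform indices are distinct with probability at least $1-n^2/N$. Up to total variation $1/n$, the pairs $(X_i,\mu(\cdot)-Y_i)$ are therefore an independent, identically distributed sample. Apply Proposition A1 with $r=s$ and $\beta^*=\beta_0$.

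For part (i), take $N/p$ copies of each $\sqrt p\,e_j$, standard normal errors, and $a$ and $\theta$ as in the previous proof. Take $\omega$ from Lemma A2 with $c_0=1/(1+8L)$, and put $\delta=\omega^{-s}\asymp\tau_n^s$.

If $\delta\le Mn^{-1/2}$, use the identity link and $\theta=\pm\mathbf 1/(10\sqrt n)$. Pinsker's inequality and the two-prior argument give the bound.

Otherwise $p\to\infty$, and we use the link (A9). Let $J$ consist of the groups whose total $\pi$-mass is at most $2/p$, so that $|J|\ge p/2$. Let $n_j$ count the draws from group $j$, and put $q=\lceil8Ln/p\rceil$. Domination gives, for $j\in J$,
$$
P(n_j\ge q)\le\binom nq(2L/p)^q\le(e/4)^q .
$$
Since $q\ge n^\kappa$, with high probability $n_j\le8Ln/p$ for all $j\in J$.

Draw $t$ from $\Pi_\pm$ with $\operatorname{trig}=\cos$, and define $\theta_j$ by $\psi(\theta_j)=3+t_j$. Each response in group $j$ is $3+t_j$ plus standard normal noise. The count bound implies (A2), so the two laws of the observations are at total variation $o(1)$.

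For $|t_j|\le1/2$, inversion of (A9) gives $\theta_j=3+t_j-\delta\cos(\omega t_j)+O(\delta^2\omega)$. Since $\delta\omega\to0$, (A3) yields
$$
a^T\beta_0=3\mp\frac{\delta|J|}{2p}+\frac1p\sum_jt_j+o_P(\delta).
$$
For large $M$, the two-prior argument applies with $D\ge\delta/2$. □

**Proof of Theorem 3.** We have $m\to\infty$, $km/n\to1$ and $k/\{p\log(2p)\}\to\infty$.

First give each cluster an unlimited supply of independent responses. Since $E2^\Lambda\le1+Cm^{-\gamma/2}$, a cluster uses $m$ responses plus a nonnegative excess of mean at most $Cm^{1-\gamma/2}$. By Markov's inequality, the total exceeds $n$ with probability $O(m^{-\gamma/4})$. Outside this event, (C.1) lets us couple the unlimited experiment with the actual one. It suffices to analyze the former.

Condition on $x_j$, and put $\eta_j=x_j^T\beta_0$. The derivative of $f=\mu^{-1}$ is Hölder with exponent $\gamma$. As $Z_l$ is the midpoint of $Z_{l-1}$ and $Z_l'$, we have $|D_l|\le C|Z_{l-1}-Z_l'|^{1+\gamma}$. By (B.2), $\|D_l\|_{L^2}\le C(m2^l)^{-(1+\gamma)/2}$. The sum in (2) therefore has $L^2$ norm at most
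$$
\sum_{l\ge1}q_l^{-1/2}\|D_l\|_{L^2}\le Cm^{-1/2-\gamma/4}.
$$
Since $ED_l=Ef(Z_l)-Ef(Z_{l-1})$, the expectation of (2) telescopes to $\lim_lEf(Z_l)=\eta_j$. Expanding $f(Z_0)$ gives
$$
\hat\eta_j-\eta_j=\frac{Z_0-\mu(\eta_j)}{\dot\mu(\eta_j)}+r_j,\qquad E(r_j\mid x_j)=0,\qquad E(r_j^2\mid x_j)\le Cm^{-1-\gamma/2}. \tag{A11}
$$
The leading term has variance $1/\{m\varphi(\eta_j)\}$ and fourth moment $O(m^{-2})$.

By (C.2), $E\{|v_j-\varphi(\eta_j)|\mid x_j\}\to0$ uniformly. The matrices
$$
H=\frac1k\sum_jv_jx_jx_j^T,\qquad H'=\frac1k\sum_j\frac{v_j^2}{\varphi(\eta_j)}x_jx_j^T
$$
thus have means $\mathcal I+o(1)$ in operator norm. By (A1), both equal $\mathcal I+o_P(1)$. The eigenvalues of $\mathcal I$ lie in $[1/L,L]$.

Now condition on all $(x_j,v_j)$. This leaves (A11) valid and the $\hat\eta_j$ independent. We have
$$
a^T(\check\beta-\beta_0)=\sum_j\alpha_j(\hat\eta_j-\eta_j),\qquad\alpha_j=k^{-1}v_j\,a^TH^{-1}x_j .
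$$
With high probability, $\sum_j\alpha_j^2\asymp1/k$ and $\max_j\alpha_j^2\le Cp/k^2$. The centered terms $r_j$ contribute conditional variance $o_P(1/n)$. The leading terms contribute
$$
\frac{a^TH^{-1}H'H^{-1}a}{km}=\frac{a^T\mathcal I^{-1}a+o_P(1)}{n},
$$
and their fourth-moment Lyapunov ratio is $O_P(p/k)=o_P(1)$. Lyapunov's central limit theorem and Slutsky's lemma prove the result. □
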